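# Hierarchy versus iteration: the exact price of Bayesian adaptation in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 The model and notation

Let $\Theta$ be the space of square summable real sequences, with norm $\|\cdot\|$. We wish to recover $\theta^\circ\in\Theta$ from
$$Y_j=\lambda_j\theta^\circ_j+n^{-1/2}\xi_j,\qquad j\ge1 .$$
The $\xi_j$ are independent standard normal variables. The positive bounded sequence $\lambda$ and the number $n\ge3$ are known. We write $\mathbb E_{\theta^\circ}$ for expectation in this model and $|\cdot|$ for Euclidean norms in finite dimension.

### 1.2 Families of priors and iterated posteriors

A prior on $\Theta$ is *log-concave* if each of its finite-dimensional marginals $\rho$ satisfies
$$\rho\big((1-\sigma)A+\sigma B\big)\ge\rho(A)^{1-\sigma}\rho(B)^\sigma$$
for compact $A,B$ and $0<\sigma<1$. Gaussian priors, including Gaussian sieve priors, are log-concave. So are Laplace and Besov priors and uniform laws on finite-dimensional convex bodies. Neither independence nor symmetry is required.

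We denote by $\mathcal L_k$ the set of mixtures of at most $k$ log-concave priors. These are the hierarchical priors whose hyperparameter takes at most $k$ values and whose conditional laws are log-concave.

Applying Bayes' rule $\eta$ times to the same observation, as in BUNKE AND JOHANNES (2005), turns a prior $\Pi$ into
$$\Pi^{(\eta)}(d\theta\mid Y)\propto\exp\Big(\eta n\sum_{j\ge1}\big(\lambda_j\theta_jY_j-\tfrac12\lambda_j^2\theta_j^2\big)\Big)\,\Pi(d\theta).$$
We allow any real $\eta\ge1$. For $\Pi\in\mathcal L_k$, this law and its coordinatewise mean $\widehat\theta^{(\eta)}$ exist almost surely (LEMMA A.1). Priors may depend on $n$, $\eta$ and $\lambda$.

### 1.3 Definitions and assumptions

**ASSUMPTION 1.1** For some $c_\lambda\ge1$, one of the following holds for all $j$.

- *Mild case:* $c_\lambda^{-1}j^{-a}\le\lambda_j\le c_\lambda j^{-a}$ with $a\ge0$. We put $L_n:=1$.
- *Severe case:* $c_\lambda^{-1}e^{-aj}\le\lambda_j\le c_\lambda e^{-aj}$ with $a>0$. We put $L_n:=\log n$.

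This assumption is in force throughout. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $a$ and $c_\lambda$. In particular, they do not depend on $n$, $k$, $\eta$ or $\theta^\circ$.

**DEFINITION 1.1** The oracle rate is
$$\Phi_n^\circ(\theta^\circ):=\min_{m\ge1}\Big[\sum_{j>m}(\theta^\circ_j)^2\ \vee\ \frac1n\sum_{j\le m}\lambda_j^{-2}\Big].$$

**DEFINITION 1.2** For integers $b\ge0$, define blocks $I_b$ of size $d_b$, weights $w_b$, and a number $q>1$ with $d_bw_b=q^b$:

| | $I_b$ | $d_b$ | $w_b$ | $q$ |
|---|---|---|---|---|
| mild | $\{2^b,\dots,2^{b+1}-1\}$ | $2^b$ | $4^{ab}$ | $2^{2a+1}$ |
| severe | $\{b+1\}$ | $1$ | $e^{2ab}$ | $e^{2a}$ |

Put $X_j:=\sqrt n\,Y_j$ and $\mu_j:=\sqrt n\,\lambda_j\theta_j$, so that $X=\mu^\circ+\xi$. For these sequences, a subscript $b$ denotes the subvector indexed by $I_b$.

### 1.4 Main results of this article

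JOHANNES ET AL. (2015) obtained contraction at the oracle rate from a mixture of Gaussian sieve priors. JOHANNES AND LOIZEAU showed that, with suitably adjusted weights, this rate survives iteration. They also identified the self-informative limit $\eta\to\infty$ as a model selection estimator. Their adaptive results exclude severely ill-posed operators and finitely supported parameters. Their oracle lower bound concerns sieve priors.

Their method combines two devices, a hyperparameter and an iteration parameter. This raises two questions. Can iteration achieve something that the ordinary posterior cannot? How much of each device does adaptation require?

We answer both up to constants. Over the unit ball of $\Theta$, the smallest worst-case ratio of risk to oracle rate attainable in $\mathcal L_k$ after $\eta$ iterations has order
$$L_n\vee\Big(\frac{n}{\eta^{2k}}\Big)^{\frac1{2k+1}}\ \text{ for the posterior,}\qquad L_n\vee\Big(\frac{n}{\eta^{2k}}\Big)^{\frac1{3k+1}}\ \text{ for its mean.}$$
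This is THEOREM 4.1. The factor $L_n$ is unavoidable for any estimator. In the mild case, therefore,
$$\boxed{\ \text{oracle adaptation is possible in }\mathcal L_k\text{ if and only if }\ n^{1/(2k)}=O(\eta).\ }$$

Without iteration, of order $\log n$ components are necessary and sufficient. Without a hyperparameter, of order $\sqrt n$ iterations are necessary and sufficient. Gaussian components admit no such exchange: at least of order $\log n$ are needed for every $\eta$ (THEOREM 4.2). THEOREM 4.3 gives the corresponding threshold for minimax adaptation.

The earlier lower bounds closest to ours treat particular types of prior. CASTILLO (2008) and AGAPIOU AND WANG (2024) treat Gaussian priors, and CASTILLO ET AL. (2015) treat the Bayesian lasso. AGAPIOU ET AL. (2026) treat independent $p$-exponential coefficients, complementing AGAPIOU ET AL. (2021). Adaptive constructions include KNAPIK ET AL. (2016) and GAO AND ZHOU (2016). These works do not determine how many components or iterations are necessary.

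The closest positive result on iteration is due to DALALYAN ET AL. (2018). They show that a Laplace posterior recovers the guarantees of the lasso at sufficiently low temperature. Their general variance bound would call for $\eta\asymp n$ in our direct model, whereas the threshold turns out to be $\sqrt n$. We borrow their use of integration by parts.

Our lower bound draws on two further ideas. HOFFMANN ET AL. (2015) observed that contraction at one parameter forces posterior mass there under other parameters. We use a version that holds for a fixed realisation of the noise. Log-concavity then lets us count disjoint balls, as in proofs of dual Sudakov inequalities; see MENDELSON ET AL. (2019).

## 2 Frequentist inference

### 2.1 Oracle optimality

The following benchmark concerns all estimators.

**PROPOSITION 2.1** We have
$$\inf_{\widetilde\theta}\ \sup_{\|\theta^\circ\|\le1}\frac{\mathbb E_{\theta^\circ}\|\widetilde\theta-\theta^\circ\|^2}{\Phi_n^\circ(\theta^\circ)}\asymp L_n .$$

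Results of this kind are classical. See CAVALIER AND TSYBAKOV (2002) and CAVALIER AND GOLUBEV (2006) for the mild case, and TSYBAKOV (2000) for the logarithmic price of adaptation in the severe case. A proof is included for completeness.

### 2.2 Minimax optimality

In the mild case, put
$$\Theta^\alpha:=\Big\{\theta:\sum_jj^{2\alpha}\theta_j^2\le1\Big\},\qquad\Psi_n^\alpha:=n^{-2\alpha/(2\alpha+2a+1)} .$$
It is well known that $\Psi_n^\alpha$ is the minimax rate for squared error over $\Theta^\alpha$. Adaptation over $[\alpha_0,\alpha_1]$ means attaining this rate, with one constant, for every $\alpha$ in that interval.

## 3 Bayesian inference

### 3.1 Oracle optimality over a family of priors

**DEFINITION 3.1** The risks of the iterated posterior and of its mean are
$$\mathcal R_{\rm post}(\Pi,\theta^\circ):=\mathbb E_{\theta^\circ}\!\int\|\theta-\theta^\circ\|^2\,\Pi^{(\eta)}(d\theta\mid Y),\qquad\mathcal R_{\rm mean}(\Pi,\theta^\circ):=\mathbb E_{\theta^\circ}\|\widehat\theta^{(\eta)}-\theta^\circ\|^2 .$$
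For either risk, the optimal oracle ratio is
$$\mathcal K_\bullet(n,k,\eta):=\inf_{\Pi\in\mathcal L_k}\ \sup_{\|\theta^\circ\|\le1}\frac{\mathcal R_\bullet(\Pi,\theta^\circ)}{\Phi_n^\circ(\theta^\circ)} .$$

Jensen's inequality gives $\mathcal R_{\rm mean}\le\mathcal R_{\rm post}$. Replacing the unit ball by a ball of radius $r$ amounts to replacing $n$ by $nr^2$.

### 3.2 Hierarchical prior

We now describe the priors that attain these ratios. Fix $K\ge1$ and integers $0\le b_-<b_+$. On block $b$, use the group lasso prior (see KYUNG ET AL., 2010)
$$\pi_b(du)\propto e^{-\eta\tau_b|u|}\,du,\qquad u\in\mathbb R^{d_b},\quad\tau_b:=\sqrt{Kd_b}.$$
Its log marginal likelihood is radial, and we write it as
$$\psi_b(|x|):=\log\int e^{\eta\langle x,u\rangle-\eta|u|^2/2}\,\pi_b(du).$$

Put
$$S:=\lceil(b_+-b_-)/k\rceil,\qquad\beta_c:=b_-+cS,\qquad\overline\beta_c:=\beta_{c+1}\wedge b_+ .$$
The components are indexed by the integers $c\ge0$ with $\beta_c<b_+$, so there are at most $k$. Under component $c$, the blocks $\mu_b$ with $b<\overline\beta_c$ are independent with laws $\pi_b$. All other blocks vanish. Each component is log-concave.

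For $c\ge1$, let $G_c:=\{\beta_c,\dots,\overline\beta_c-1\}$ be the set of blocks added by component $c$. Put
$$D_c:=d_{\beta_c},\qquad A:=4\vee(2+2\log q),\qquad\Delta_c:=A\sum_{b\in G_c}\Big(D_c+\sqrt{d_bD_c/K}\Big).$$
Component $c$ receives prior weight proportional to
$$\exp\Big(-\sum_{i=1}^c\Big[\Delta_i+\sum_{b\in G_i}\psi_b\big(\sqrt{d_b}\big)\Big]\Big).\tag{3.1}$$

The terms $\psi_b(\sqrt{d_b})$ cancel the typical contribution of pure noise. The penalty $\Delta_c$ then only has to dominate fluctuations. This is what lets one component cover a long range of blocks.

## 4 Iterative procedure

### 4.1 Iterated hierarchical priors

**THEOREM 4.1** For all $n\ge3$, all integers $k\ge1$ and all $\eta\ge1$,
$$\mathcal K_{\rm post}(n,k,\eta)\asymp L_n\vee\Big(\frac n{\eta^{2k}}\Big)^{\frac1{2k+1}},\qquad\mathcal K_{\rm mean}(n,k,\eta)\asymp L_n\vee\Big(\frac n{\eta^{2k}}\Big)^{\frac1{3k+1}} .$$
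Both orders are attained by priors of SECTION 3.2.

In the mild case, the first lower bound also holds for contraction in probability. If $\Pi\in\mathcal L_k$ and $\kappa\ge1$ satisfy
$$\sup_{\|\theta^\circ\|\le1}\mathbb E_{\theta^\circ}\Pi^{(\eta)}\big(\|\theta-\theta^\circ\|^2>\kappa\,\Phi_n^\circ(\theta^\circ)\,\big|\,Y\big)\le2^{-7},$$
then $\kappa\gtrsim(n/\eta^{2k})^{1/(2k+1)}$.

The upper bounds hold at every point of the unit ball, including finitely supported sequences. They require no balance between bias and variance.

The lower bound for the posterior does not use the formula for the posterior weights of the components. It therefore also covers empirical Bayes, and any other data-driven choice among the posteriors of $k$ log-concave priors.

For $k=1$ and fixed $K,b_+$, the self-informative limit of our construction is the block soft thresholding estimator $(1-\tau_b/|X_b|)_+X_b$, $b<b_+$. In the mild case, the whole posterior already has oracle order at $\eta\asymp\sqrt n$. No log-concave prior achieves this with $\eta=o(\sqrt n)$.

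### 4.2 Iterated Gaussian mixtures

**THEOREM 4.2** In the mild case, let $\Pi$ be a mixture of $k$ Gaussian priors with arbitrary means and covariances. For every $\eta\ge1$,
$$\sup_{\|\theta^\circ\|\le1}\frac{\mathcal R_{\rm mean}(\Pi,\theta^\circ)}{\Phi_n^\circ(\theta^\circ)}\gtrsim n^{1/(k+1)} .$$

The bound does not involve $\eta$. The exchange in THEOREM 4.1 therefore cannot be seen within mixtures of Gaussian sieve priors.

### 4.3 Minimax optimality

**THEOREM 4.3** In the mild case, fix $0<\alpha_0<\alpha_1<\infty$ and sequences $k_n\ge1$, $\eta_n\ge1$. Write $\sup^*$ for the supremum over $\alpha\in[\alpha_0,\alpha_1]$ and $\theta^\circ\in\Theta^\alpha$. With $\eta=\eta_n$, the following are equivalent.

1. Some priors $\Pi_n\in\mathcal L_{k_n}$ satisfy $\sup^*\mathcal R_{\rm post}(\Pi_n,\theta^\circ)/\Psi_n^\alpha=O(1)$.
2. Some priors $\Pi_n\in\mathcal L_{k_n}$ satisfy $\sup^*\mathcal R_{\rm mean}(\Pi_n,\theta^\circ)/\Psi_n^\alpha=O(1)$.
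3. Some priors $\Pi_n\in\mathcal L_{k_n}$ satisfy
$$\lim_{\kappa\to\infty}\limsup_{n\to\infty}\ {\sup}^*\ \mathbb E_{\theta^\circ}\Pi_n^{(\eta_n)}\big(\|\theta-\theta^\circ\|^2>\kappa\Psi_n^\alpha\,\big|\,Y\big)=0 .$$
4. $\big(\Psi_n^{\alpha_0}/\Psi_n^{\alpha_1}\big)^{1/(2k_n)}=O(\eta_n)$.

With boundedly many iterations, adaptation over any nondegenerate interval of smoothness thus needs at least of order $\log n$ log-concave components.

## A Preliminary results

Put
$$\|\mu\|_w^2:=\sum_bw_b|\mu_b|^2,\qquad T_B:=\sum_{b\ge B}w_b|\mu_b^\circ|^2 .$$
Since $\lambda_j^{-2}\asymp w_b$ on $I_b$,
$$n\|\theta-\theta^\circ\|^2\asymp\|\mu-\mu^\circ\|_w^2,\qquad n\Phi_n^\circ(\theta^\circ)\asymp\min_{B\ge0}\,(q^B+T_B).\tag{A.1}$$
We abbreviate the iterated posterior to $\Pi_X$. We will use the standard entropy inequality
$$P(E)\ge\exp\Big(-\frac{\mathrm{KL}(Q\|P)+\log2}{Q(E)}\Big),\tag{A.2}$$
together with three facts about log-concave measures.

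- Log-concavity is preserved by log-concave reweighting, linear images and weak limits (PRÉKOPA, 1973; BORELL, 1974).
- If $\nu$ is log-concave, the law proportional to $e^{-\eta|u-x|^2/2}\nu(du)$ has covariance at most $\eta^{-1}I$ (BRASCAMP AND LIEB, 1976).
- If a real log-concave variable $Z$ satisfies $P(|Z|\le\epsilon)\ge3/4$, then $P(|Z|>r\epsilon)\le3^{-(r+1)/2}$ for $r\ge1$ (BORELL, 1974).

Fix $J$ and write $X=(X',X'')$, where $X'$ consists of the first $J$ coordinates. Blocks considered in this section lie within these coordinates.

**LEMMA A.1** Let $\Pi$ be log-concave. For almost every $X''$, there is a finite nonzero log-concave measure $\nu$ on $\mathbb R^J$ with the following property. For every value $x$ of $X'$, the unnormalised posterior of $(\mu_j)_{j\le J}$ is
$$e^{\eta\langle x,u\rangle-\eta|u|^2/2}\,\nu(du).$$
Let $\rho_x$ be the normalised law, with mean $\overline\mu(x)$ and covariance $\Sigma(x)$. Then
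$$D\overline\mu=\eta\Sigma\preceq I,\qquad\mathrm{KL}(\rho_{x'}\|\rho_x)\le\tfrac\eta2|x'-x|^2 .\tag{A.3}$$
Moreover, for every fixed $z$, the variance over the whole noise sequence satisfies
$$\operatorname{Var}|\overline\mu_b-z|\le1 .\tag{A.4}$$
If $\Pi$ is Gaussian, then $\Sigma$ is deterministic.

*Proof.* Let $F_M:=\sum_{J<j\le M}(X_j\mu_j-\mu_j^2/2)$. By Fubini's theorem, for almost every $X''$ this sequence converges $\Pi$-almost surely to a finite limit $F$.

Choose $M_0$ so large that, for all $M>M_0$, the variable $Z_M:=\sum_{M_0<j\le M}X_j\mu_j$ satisfies $\Pi(|Z_M|\le1/(8\eta))\ge3/4$. Borell's inequality bounds $\int e^{2\eta|Z_M|}d\Pi$ uniformly in $M$. Each term of $F_M$ with $j\le M_0$ is at most $X_j^2/2$. Hence $e^{\eta F_M}$ is bounded in $L^2(\Pi)$ and converges to $e^{\eta F}$ in $L^1(\Pi)$.

The images of $e^{\eta F_M}\Pi$ on $\mathbb R^J$ are log-concave and converge in total variation. Their limit is $\nu$. The posterior means and covariances converge too, because $(1+|u|^2)e^{\eta\langle x,u\rangle-\eta|u|^2/2}$ is bounded in $u$. For a Gaussian prior each approximating covariance is deterministic, so the limit is deterministic.

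The logarithm of the normalising constant has gradient $\eta\overline\mu$ and Hessian $\eta^2\Sigma\preceq\eta I$. The Kullback–Leibler divergence is its Bregman divergence. This proves (A.3).

For the likelihood truncated at $M$, the same calculation in dimension $M$ shows that the posterior mean is 1-Lipschitz in $(X_j)_{j\le M}$. The Gaussian Poincaré inequality gives (A.4) for each truncation. To pass to the limit, apply Fatou's lemma to $\frac12\mathbb E(f-\widetilde f)^2$, where $\widetilde f$ is an independent copy of $f=|\overline\mu_b-z|$. ∎

For $\Pi\in\mathcal L_k$, the posterior of the first $J$ coordinates is $\sum_cW_c\rho^c$. Here the $W_c$ are random weights summing to one, and the lemma applies to each $\rho^c$. A superscript $c$ refers to a component. Symbols without it refer to the mixture, and $\Sigma_b$ denotes the covariance of block $b$.

The identity $D\overline\mu=\eta\Sigma$ still holds for the mixture. If $\varepsilon_b:=\mathbb E|\overline\mu_b-\mu_b^\circ|^2$ is finite, the identity of STEIN (1981) gives
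$$\eta\,\mathbb E\operatorname{tr}\Sigma_b=\mathbb E\langle\xi_b,\overline\mu_b-\mu_b^\circ\rangle\le\sqrt{d_b\varepsilon_b}.\tag{A.5}$$
Tonelli's theorem justifies this step, since $\partial_j\overline\mu_j\ge0$. Consequently,
$$\mathbb E\int|\mu_b-\mu_b^\circ|^2\,d\Pi_X\le\varepsilon_b+\eta^{-1}\sqrt{d_b\varepsilon_b}.\tag{A.6}$$

## B Proof of PROPOSITION 2.1

The upper bound follows from the construction analysed in SECTIONS C.2 and C.3. A two-point argument in the first coordinate bounds the ratio below by a positive constant. It remains to obtain $\log n$ in the severe case. We use a constrained risk argument in the manner of BROWN AND LOW (1996).

Let an estimator have ratio $\kappa<\infty$, and put $K=C\kappa$ with $C$ large. By (A.1), its rescaled version $\widetilde\mu$ has $\|\cdot\|_w^2$-risk at most $K/2$ at zero. Its risk is at most $Kq^b/2$ at every parameter of the unit ball supported in block $b$.

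Either $K\gtrsim n$, and we are done, or there is $b\ge0$ with $q^b\asymp n/K$ for which $\mu_b^\circ=2\sqrt K$ defines such a parameter. Under this parameter, $E:=\{|\widetilde\mu_b|\ge\sqrt K\}$ has probability at least $1/2$. The divergence from the law at zero is $2K$. By (A.2), $E$ has probability at least $e^{-4K}/4$ at zero.

The risk bound at zero now gives $q^b\le2e^{4K}$. Hence $Ke^{4K}\gtrsim n$, and $K\gtrsim\log n$. ∎

## C Proof of THEOREM 4.1

### C.1 Proof of the lower bound

We show that a component which estimates well in a given block cannot concentrate near zero in that block. It is then unusable for parameters with a much smaller oracle risk. Repeating this over $k$ scales exhausts the components.

**LEMMA C.1** In the setting of LEMMA A.1, fix $X''$, and let $t^2\ge d_b$ and $0<s\le t$. Suppose that $N\ge2$ and that $x,x_1,\dots,x_N$ satisfy
$$|x_i-x|\le R,\qquad|\overline\mu_b(x_i)-\overline\mu_b(x_{i'})|>16t\quad(i\ne i').$$
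If $\rho_x(|\mu_b|\le s)\ge15/16$, then
$$\log N\le\frac{s}{3t}\,(\eta R^2+1).$$

*Proof.* We work with the marginals on block $b$. Let $B_i$ be the closed ball of radius $4t$ about $\overline\mu_b(x_i)$. Since $\operatorname{tr}\Sigma_b\le d_b\le t^2$, Chebyshev's inequality gives $\rho_{x_i}(B_i)\ge15/16$. By (A.2) and (A.3),
$$\rho_x(B_i)\ge e^{-(\eta R^2+1)} .$$

Put $\sigma=s/(4t)$. The set $(1-\sigma)B(0,s)+\sigma B_i$ lies in the ball of radius $2s$ about $\sigma\overline\mu_b(x_i)$. These $N$ balls are disjoint, because their centres are more than $4s$ apart. By log-concavity, each has $\rho_x$-mass at least $\frac{15}{16}e^{-\sigma(\eta R^2+1)}$. Therefore
$$\log N\le\log(16/15)+\sigma(\eta R^2+1).$$
The claim follows from $\log(16/15)\le\frac1{10}\log N$. ∎

Now fix $\Pi\in\mathcal L_k$, written with exactly $k$ components by repeating some if necessary. Consider a block $b$, of size $d=d_b$, and a number $t>0$ such that
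$$t^2\ge d\vee16k,\qquad\text{and either }d=1\text{ or }d\ge16k.\tag{C.1}$$

Take a maximal subset of $B(0,120t)\subset\mathbb R^d$ that contains $0$ and has mutual distances at least $30t$. By volume comparison it has at least $4^d$ points. Let $P$ be this set with $0$ removed, so that $\#P\ge3^d$.

We identify $u\in P$ with the parameter that equals $u$ on block $b$ and vanishes elsewhere. We say that component $c$ *serves* the block if the set
$$P^c:=\{u\in P:\ \mathbb E_u|\overline\mu^c_b-u|\le4t\}$$
has at least $\#P/k$ elements.

**LEMMA C.2** Assume (C.1), and let $\mathcal C$ be a set of components. Suppose that, for all $u\in P$,
$$\mathbb E_u\Pi_X(|\mu_b-u|>t)\le\tfrac1{16},\qquad\mathbb E_u\sum_{c\in\mathcal C}W_c\le\tfrac14 .$$
Then some component outside $\mathcal C$ serves the block.

*Proof.* Fix $u\in P$. By Markov's inequality, with probability at least $1/4$ we have both $\sum_{c\in\mathcal C}W_c<1/2$ and $\Pi_X(|\mu_b-u|>t)<1/4$. On this event, some $c\notin\mathcal C$ gives mass more than $1/2$ to $B(u,t)$.

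That component also gives mass at least $3/4$ to $B(\overline\mu_b^c,2t)$. The two balls meet, so $f_c:=|\overline\mu_b^c-u|\le3t$.

By (A.4), the probability that $|f_c-\mathbb E_uf_c|>t$ for some $c$ is at most $k/t^2\le1/16$. Hence $\mathbb E_uf_c\le4t$ for some $c\notin\mathcal C$. The sets $P^c$ with $c\notin\mathcal C$ thus cover $P$, and one of them has at least $\#P/k$ elements. ∎

**LEMMA C.3** Assume (C.1), let $c$ serve the block, and put
$$s:=10^{-5}\,d/(\eta t).$$
Under any finitely supported $\mu^\circ$ with $|\mu^\circ|\le120t$, with probability at least $1-2/t^2$,
$$\rho^c(|\mu_b|>s)>1/16 .$$

*Proof.* Choose $J$ large enough to cover the block and the support of $\mu^\circ$. Generate the data under all parameters from the same noise $\xi$.

By (A.4), each $u\in P^c$ satisfies $|\overline\mu_b^c(u+\xi)-u|\le5t$ except with probability at most $t^{-2}$. With probability at least $1-2/t^2$, this holds for at least half of $P^c$. Fix such a realisation, and suppose that $\rho^c_{\mu^\circ+\xi}(|\mu_b|\le s)\ge15/16$. Chebyshev's inequality then gives $|\overline\mu^c_b(\mu^\circ+\xi)|\le s+2t\le3t$.

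Apply LEMMA C.1 with $x=\mu^\circ+\xi'$. For the $x_i$, take $x$ itself and the points $u+\xi'$ just selected. Their posterior means are at least $20t$ apart, and we may take $R=240t$.

Their number satisfies $N\ge2$ and $N\ge3^d/(2k)$. By (C.1), $\log N\ge d/2$. But the lemma gives
$$\log N\le\frac{s(240^2\eta t^2+1)}{3t}\le2\cdot10^4\,\eta ts=\frac d5,$$
a contradiction. ∎

**PROPOSITION C.1** Let $K\ge1$, with $K\ge16k$ in the severe case. Let $\mathcal T_b$ be the set of $\mu^\circ$ supported in block $b$ with $|\mu^\circ_b|\le120\sqrt{Kd_b}$. Fix $\Pi\in\mathcal L_k$ and integers $0\le b_-\le b_+$. Each hypothesis below is required for all $b_-\le b\le b_+$ and all $\mu^\circ\in\mathcal T_b$.

(a) If $\mathbb E\,\Pi_X(\|\mu-\mu^\circ\|_w^2>Kq^b)\le2^{-7}$, then $q^{b_+-b_-}\le(CK^2\eta^2)^k$.

(b) If $\mathbb E\|\overline\mu-\mu^\circ\|_w^2\le2^{-10}Kq^b$, then $q^{b_+-b_-}\le(CK^3\eta^2)^k$.

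(c) In the mild case, if the hypothesis of (b) holds and all components are Gaussian, then $q^{b_+-b_-}\le(CK)^k$.

*Proof.* Let $\Gamma$ equal $K^2\eta^2$, $K^3\eta^2$ or $K$ in the three cases. Let $S$ be the least integer with $q^S\ge C_1\Gamma$, where $C_1$ is a large numerical constant. Put
$$b_\ell:=b_-+k+4+\ell S,\qquad0\le\ell\le k.$$
It suffices to show that $b_k>b_+$, since then $q^{b_+-b_-}\le(q^6C_1\Gamma)^k$. Suppose that $b_k\le b_+$.

*The induction.* For $\ell\ge1$, block $b_\ell$ and $t_\ell:=\sqrt{Kd_{b_\ell}}$ satisfy (C.1). Let $P_\ell$ and $s_\ell$ be the corresponding packing and radius, and put $P_0:=\{0\}$. Then $P_\ell\subset\mathcal T_{b_\ell}$ for every $\ell$. We will verify two statements.

(i) For $i\ge1$ and $u\in P_i$, we have $\mathbb E_u\Pi_X(|\mu_{b_i}-u|>t_i)\le1/16$.

(ii) For $i\ge0$, if distinct components $c_{i+1},\dots,c_k$ serve $b_{i+1},\dots,b_k$ respectively, then $\mathbb E_u\sum_{\ell>i}W_{c_\ell}\le1/4$ for all $u\in P_i$.

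Given these, LEMMA C.2 successively produces distinct components $c_k,c_{k-1},\dots,c_1$ serving their blocks. These are all the components, so their weights sum to one. This contradicts (ii) for $i=0$.

For (ii), note that $|u|\le120t_\ell$ whenever $u\in P_i$ and $\ell>i$. LEMMA C.3 and $\sum_\ell2/t_\ell^2\le1/8$ therefore give
$$\mathbb E_u\sum_{\ell>i}W_{c_\ell}\le\tfrac18+16\,\mathbb E_u\Pi_X\big(|\mu_{b_\ell}|>s_\ell\text{ for some }\ell>i\big).\tag{C.2}$$

*Case (a).* Statement (i) follows from $w_{b_i}t_i^2=Kq^{b_i}$. If $C_1\ge10^{10}$, then for $\ell>i$,
$$w_{b_\ell}s_\ell^2=10^{-10}\frac{q^{b_\ell}}{\eta^2K}\ge Kq^{b_i}.$$
The last expectation in (C.2) is thus at most $2^{-7}$, which proves (ii).

*Case (b).* Let $u\in P_i$ and $\ell\ge i\vee1$. Put $\delta=q^{-(\ell-i)S}$. The hypothesis gives
$$\varepsilon_{b_\ell}\le2^{-10}t_\ell^2\,\delta.\tag{C.3}$$
For $\ell=i$, the right side of (A.6) is at most $(2^{-10}+2^{-5})t_i^2$. Markov's inequality proves (i).

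For $\ell>i$, we have $K^3\eta^2\delta\le C_1^{-(\ell-i)}$. By (A.6) and Markov's inequality,
$$\mathbb E_u\Pi_X(|\mu_{b_\ell}|>s_\ell)\le10^{10}\big(K^2\eta^2\delta+K^{3/2}\eta\sqrt\delta\big)\le2\cdot10^{10}\,C_1^{-(\ell-i)/2}.$$
For large $C_1$, the sum over $\ell>i$ is at most $2^{-7}$. Now (C.2) proves (ii).

*Case (c).* Statement (i) and (C.3) hold as before. Let $c$ serve $b=b_\ell$, and write $d=d_b$ and $t=t_\ell$. The matrix $M:=\eta\Sigma_b^c$ is deterministic, with $0\preceq M\preceq I$. By (A.3),
$$\mathbb E_u\overline\mu_b^c=Mu+\mathbb E_0\overline\mu_b^c\qquad(u\in P_\ell).$$
Hence $|M(u-u')|\ge22t$ for distinct $u,u'\in P_\ell^c$.

Let $F$ be spanned by the eigenvectors of $M$ with eigenvalue above $1/24$. The part of $M(u-u')$ orthogonal to $F$ has norm at most $10t$. The projections of the points of $P_\ell^c$ on $F$ are therefore at least $12t$ apart. Volume comparison gives
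$$e^{d/2}\le\#P_\ell^c\le21^{\dim F},$$
so $\operatorname{tr}M\ge d/150$.

The covariance of the mixture satisfies $\eta\operatorname{tr}\Sigma_b\ge W_c\operatorname{tr}M$. For $u\in P_i$ with $i<\ell$, (A.5) and (C.3) give
$$\mathbb E_uW_c\le150\sqrt{K\delta}\le150\,C_1^{-(\ell-i)/2}.$$
Summing over $\ell>i$ proves (ii) for large $C_1$. ∎

### C.2 Proof of the upper bound

We first study one block of the prior in SECTION 3.2, and drop the subscript $b$.

**LEMMA C.4** Let $K\ge16$ and $\tau=\sqrt{Kd}$. Let $\rho_x$ have density proportional to $e^{-U}$, where $U(u)=\eta(\tau|u|+|u-x|^2/2)$. Then
$$\int|u-x|^2d\rho_x\le2\tau^2.\tag{C.4}$$
If $|x|\le\tau/2$, then
$$\int|u|^2d\rho_x\le\frac{8d}{\eta^2K},\qquad\Big|\int u\,d\rho_x\Big|\le\frac{8|x|}{\eta K}.\tag{C.5}$$
Finally, $h(r):=\psi(r)-\psi(\sqrt d)$ satisfies
$$h(r)\le\tfrac4K(r^2-d)_+\qquad(0\le r\le\tau/2),\tag{C.6}$$
$$h(r)\ge-\tfrac4K(d-r^2)_++\tfrac\eta2(r-2\tau)_+^2\qquad(r\ge0).\tag{C.7}$$

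*Proof.* For the vector fields $v$ used below, integration by parts gives $\int\langle v,\nabla U\rangle d\rho_x=\int\operatorname{div}v\,d\rho_x$.

For $v=u-x$, we have $\langle v,\nabla U\rangle\ge\eta(|u-x|^2-\tau^2)/2$. Hence $\int|u-x|^2d\rho_x\le\tau^2+2d/\eta$, which proves (C.4).

If $|x|\le\tau/2$, then $\langle u,\nabla U\rangle\ge\eta\tau|u|/2$. The choices $v=u$ and $v=|u|u$ give
$$\int|u|\,d\rho_x\le\frac{2d}{\eta\tau},\qquad\int|u|^2d\rho_x\le\frac{2(d+1)}{\eta\tau}\int|u|\,d\rho_x .$$
This proves the first bound in (C.5).

The function $x\mapsto\psi(|x|)$ is convex and has gradient $\eta\int u\,d\rho_x$. On $B(0,\tau/2)$, its Laplacian is $\eta^2\operatorname{tr}\Sigma(x)\le8d/K$. The divergence theorem gives
$$0\le\psi'(r)\le8r/K\qquad(0\le r\le\tau/2).$$
This proves the second bound in (C.5). For all $r$, convexity and (C.4) give $\psi'(r)\ge\eta(r-2\tau)_+$. Integrating these derivative bounds from $\sqrt d\le\tau/2$ proves (C.6) and (C.7). ∎

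Write $\mathcal R_2:=\mathcal R_{\rm post}$ and $\mathcal R_3:=\mathcal R_{\rm mean}$, and put $K_0:=1024(2+\log q)$.

**PROPOSITION C.2** Let $\gamma\in\{2,3\}$. Suppose that $K\ge K_0$ in the mild case, that $K\ge K_0b_+$ in the severe case, and that
$$q^{b_+-b_-}\le(K^\gamma\eta^2)^k .$$
Let $B\in[b_-,b_+]$ be an integer such that $T_B\le q^B$ or $B=b_+$. Then the prior of SECTION 3.2 satisfies
$$n\,\mathcal R_\gamma(\Pi,\theta^\circ)\lesssim Kq^B+T_B .$$

*Proof.* The assumptions imply
$$q^S\le qK^\gamma\eta^2,\qquad\sum_{b<b_+}(1+b)\,q^be^{-Kd_b/1024}\lesssim1.\tag{C.8}$$
Put $h_b:=\psi_b(|X_b|)-\psi_b(\sqrt{d_b})$. By (3.1), the posterior weights are
$$W_c\propto\exp\Big(\sum_{i=1}^c\Big[\sum_{b\in G_i}h_b-\Delta_i\Big]\Big).$$
The posterior law of $\mu_b$ is $Q_b\rho_{X_b}+(1-Q_b)\delta_0$, where $Q_b:=\sum_{c:\overline\beta_c>b}W_c$.

Define
$$\zeta_b:=\Big||X_b|-\sqrt{d_b+|\mu_b^\circ|^2}\Big|.$$
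The square root is $(\mathbb E|X_b|^2)^{1/2}$, which lies within $1$ of $\mathbb E|X_b|$. Gaussian concentration therefore gives
$$\mathbb E\zeta_b\le2,\qquad\mathbb P(\zeta_b>1+z)\le2e^{-z^2/2}.\tag{C.9}$$

*Step 1: unnecessary blocks.* We show that
$$\sum_{B\le b<b_+}w_b\,\mathbb E\big[Q_b(d_b+|X_b|^2)\big]\lesssim K^\gamma\eta^2q^B.\tag{C.10}$$
We may assume $B<b_+$, so that $T_B\le q^B$. For $b\ge B$, it follows that $|\mu^\circ_b|^2\le d_b$ and $\mathbb E|X_b|^4\lesssim d_b^2$.

Let $c^*$ be the largest component index with $\beta_{c^*}\le B$. Call $c>c^*$ *noisy* if $\zeta_b>\sqrt{KD_c}/8$ for some $b\in G_c$. By (C.9), this has probability at most $2Se^{-KD_c/512}$. Let $\widehat c$ be the largest noisy index, or $c^*$ if there is none.

Take $c>\widehat c$ and $b\in G_c$. Then $|\mu_b^\circ|^2\le q^B/w_{\beta_c}\le D_c$, and
$$|X_b|\le\sqrt{2d_b}+\tau_b/8\le\tau_b/2 .$$
By (C.6),
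$$h_b\le\frac4K\big(D_c+2\sqrt{2d_b}\,\zeta_b+\zeta_b^2\big)\le2\Big(D_c+\sqrt{d_bD_c/K}\Big).$$
The choice of $A$ gives $W_c/W_{c-1}\le e^{-\Delta_c/2}\le(eq)^{-\#G_c}$. Summing a geometric series, we obtain
$$Q_b\le(eq)^{-(b-\overline\beta_{\widehat c})_+}\qquad\text{for all }b.$$

Split each expectation in (C.10) according to the value of $\widehat c$, and apply the Cauchy–Schwarz inequality. The sum is at most a constant times
$$\sum_{c\ge c^*}q^{\overline\beta_c}\,\mathbb P(\widehat c=c)^{1/2}\le q^S\Big(q^B+\sum_{c>c^*}\sqrt{2S}\,q^{\beta_c}e^{-KD_c/1024}\Big).$$
Since $S\le\beta_c$ for $c\ge1$, (C.8) proves (C.10).

*Step 2: omitted blocks.* We show that
$$\mathbb E\big[(1-Q_b)|X_b|^2\big]\lesssim Kd_b\qquad(b<b_+).\tag{C.11}$$
If $b<\overline\beta_0$, then $Q_b=1$. Otherwise $b\in G_c$ for some $c\ge1$. Put
$$y:=(|X_b|-2\tau_b)_+^2,\qquad V:=\sum_{i=1}^c\Big(\Delta_i+\frac8K\sum_{b'\in G_i}\sqrt{d_{b'}}\,\zeta_{b'}\Big).$$
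Since $(d_{b'}-|X_{b'}|^2)_+\le2\sqrt{d_{b'}}\,\zeta_{b'}$, (C.7) gives $W_{c'}/W_c\le e^{V-\eta y/2}$ for every $c'<c$. As $V\ge c$, it follows that
$$1-Q_b\le1\wedge e^{2V-\eta y/2}.$$
Hence $(1-Q_b)y\le(4V+2)/\eta$, and
$$(1-Q_b)|X_b|^2\le8\tau_b^2+(8V+4)/\eta .$$

It remains to check that $\mathbb EV\lesssim\eta Kd_b$. By (C.9), $\mathbb EV\lesssim\sum_{i\le c}\Delta_i$. In the severe case, this sum is $\lesssim b_+\le K$.

In the mild case, $2^S\le q^S\lesssim K^3\eta^2$, so
$$\Delta_i\lesssim D_i\Big(S+\sqrt{2^S/K}\Big)\lesssim\eta KD_i .$$
Moreover $\sum_{i\le c}D_i\le2d_b$. This proves (C.11).

*Step 3: the risk.* For $b<B$, (C.4) and (C.11) give
$$\mathbb E\int|\mu_b-\mu_b^\circ|^2d\Pi_X\le2d_b+4\tau_b^2+2\,\mathbb E\big[(1-Q_b)|X_b|^2\big]\lesssim Kd_b .$$
After weighting by $w_b$, these blocks contribute $\lesssim Kq^B$ to either risk.

For $b\ge B$, use $|z-\mu_b^\circ|^2\le2|z|^2+2|\mu_b^\circ|^2$ with $z=\mu_b$ or $z=\overline\mu_b$. The second terms contribute $2T_B$. The first terms vanish for $b\ge b_+$, so consider $B\le b<b_+$.

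The event $\{|X_b|>\tau_b/2\}$ implies $\zeta_b>\tau_b/8$, and so has probability at most $2e^{-Kd_b/512}$. On this event, (C.4) gives $\int|\mu_b|^2d\Pi_X\le18|X_b|^2$. By the Cauchy–Schwarz inequality and (C.8), the total weighted contribution of these events is $\lesssim1$.

On $\{|X_b|\le\tau_b/2\}$, (C.5) gives
$$\int|\mu_b|^2d\Pi_X\le\frac{8Q_bd_b}{\eta^2K},\qquad|\overline\mu_b|^2\le\frac{64\,Q_b|X_b|^2}{\eta^2K^2}.$$
Use the first bound when $\gamma=2$ and the second when $\gamma=3$. In both cases, (C.10) bounds the weighted sum of expectations by a constant times $Kq^B$. The result follows from (A.1). ∎

### C.3 Proof of the final statement

*Upper bounds.* For $\gamma\in\{2,3\}$, take
$$K:=C_2\Big[L_n\vee(n/\eta^{2k})^{1/(\gamma k+1)}\Big].$$
Put $b_-=0$, and let $b_+$ be the least positive integer with $q^{b_+}\ge n/K$. Then $b_+\lesssim\log n$. If $C_2\ge q$, we also have
$$q^{b_+}\le q(1\vee n/K)\le(K^\gamma\eta^2)^k.$$
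PROPOSITION C.2 thus applies for large $C_2$.

Let $\|\theta^\circ\|\le1$, and let $B\ge0$ be the least integer with $T_B\le q^B$. For $B'<B$ we have $T_{B'}\ge T_{B-1}>q^{B-1}$. Hence (A.1) gives $q^B\lesssim n\Phi_n^\circ(\theta^\circ)$.

If $B\le b_+$, the proposition gives $n\mathcal R_\gamma\lesssim Kq^B$. If $B>b_+$, apply it at $b_+$ and use $T_{b_+}\lesssim n\le Kq^{b_+}$ to obtain the same bound. In both cases $\mathcal R_\gamma\lesssim K\Phi_n^\circ(\theta^\circ)$.

*Lower bounds.* Suppose that $\Pi\in\mathcal L_k$ has oracle ratio $\kappa<\infty$ for $\mathcal R_\gamma$. SECTION B gives $\kappa\gtrsim L_n$. If $k>\log n$, the second term in the theorem is bounded, and we are done.

Assume $k\le\log n$, and put $K:=C_3\kappa$ with $C_3$ large. Then $K\ge1$, and $K\ge16k$ in the severe case. On $\mathcal T_b$, (A.1) gives
$$n\Phi_n^\circ(\theta^\circ)\lesssim q^b,\qquad n\|\theta^\circ\|^2\le C_4Kq^b .$$
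If $C_4K>n$, there is nothing to prove. Otherwise, put $b_-=0$ and let $b_+$ be the largest integer with $C_4Kq^{b_+}\le n$. The sets $\mathcal T_b$ with $b\le b_+$ lie in the unit ball.

For large $C_3$, PROPOSITION C.1(a) applies when $\gamma=2$, by Markov's inequality. Part (b) applies when $\gamma=3$. Hence
$$n/K\lesssim(CK^\gamma\eta^2)^k .$$
Taking roots of order $\gamma k+1$ gives $K\gtrsim(n/\eta^{2k})^{1/(\gamma k+1)}$, with a constant independent of $k$.

Under the contraction hypothesis in the mild case, part (a) applies directly with $K=C_3\kappa$. The same calculation proves the last assertion. ∎

## D Proof of THEOREM 4.2

Choose $K$, $b_-$ and $b_+$ as in the lower bound of SECTION C.3. PROPOSITION C.1(c) gives $n/K\lesssim(CK)^k$. Hence $K\gtrsim n^{1/(k+1)}$. ∎

## E Proof of THEOREM 4.3

Constants may now also depend on $\alpha_0$, $\alpha_1$ and the constants in the statement being assumed. Statement 1 implies 2 by Jensen's inequality, and implies 3 by Markov's inequality.

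### E.1 Statement 4 implies statement 1

On $\Theta^\alpha$ we have $T_B\le Cn4^{-\alpha B}$, with $C\ge1$. Let $B_\alpha$ be the least integer with $Cn4^{-\alpha B_\alpha}\le q^{B_\alpha}$. It is non-increasing in $\alpha$, and $q^{B_\alpha}\asymp n\Psi_n^\alpha$.

Take $b_-=B_{\alpha_1}$ and $b_+=B_{\alpha_0}+1$. By statement 4,
$$q^{b_+-b_-}\le(K^2\eta_n^2)^{k_n}$$
for a sufficiently large constant $K$. PROPOSITION C.2, with $\gamma=2$ and $B=B_\alpha$, gives $\mathcal R_{\rm post}\lesssim\Psi_n^\alpha$ uniformly in $\alpha$ and $\theta^\circ\in\Theta^\alpha$.

### E.2 Statement 2 or 3 implies statement 4

Put $r(\alpha):=(2a+1)/(2\alpha+2a+1)$. Then $n\Psi_n^\alpha=n^{r(\alpha)}$ and $r(\alpha)\le r(\alpha_0)<1$. On $\mathcal T_b$, for some $C_5\ge1$,
$$\sum_jj^{2\alpha}(\theta_j^\circ)^2\le C_5K\,2^{b(2\alpha+2a+1)}/n .$$

For fixed $K$ and large $n$, let $b_-,\dots,b_+$ be the integers $b$ for which
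$$2^{b(2\alpha+2a+1)}=n/(C_5K)$$
has a solution $\alpha\in[\alpha_0,\alpha_1]$. For this solution,
$$\mathcal T_b\subset\Theta^\alpha,\qquad n\Psi_n^\alpha\le(C_5K)^{r(\alpha_0)}q^b .$$

Because $r(\alpha_0)<1$, we can fix $K$ so large that PROPOSITION C.1 applies for all large $n$. We use part (b) under statement 2 and part (a) under statement 3. In either case,
$$\Psi_n^{\alpha_0}/\Psi_n^{\alpha_1}=n^{r(\alpha_0)-r(\alpha_1)}\lesssim q^{b_+-b_-}\le(C\eta_n^2)^{k_n}.$$
Taking roots of order $2k_n$ gives statement 4. ∎

## References

AGAPIOU, S., CASTILLO, I., and EGELS, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.

AGAPIOU, S., DASHTI, M., and HELIN, T. (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli*, 27.

AGAPIOU, S. and WANG, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 30.

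BORELL, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12.

BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24.

BUNKE, O. and JOHANNES, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39.

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2.

CASTILLO, I., SCHMIDT-HIEBER, J., and VAN DER VAART, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics*, 43.

CAVALIER, L. and GOLUBEV, YU. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Annals of Statistics*, 34.

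CAVALIER, L. and TSYBAKOV, A. (2002). Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields*, 123.

DALALYAN, A. S., GRAPPIN, E., and PARIS, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. *Annals of Statistics*, 46.

GAO, C. and ZHOU, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Annals of Statistics*, 44.

HOFFMANN, M., ROUSSEAU, J., and SCHMIDT-HIEBER, J. (2015). On adaptive posterior concentration rates. *Annals of Statistics*, 43.

JOHANNES, J. and LOIZEAU, X. Adaptive Bayesian estimation and self informative limit in indirect Gaussian sequence space models. Manuscript.

JOHANNES, J., SIMONI, A., and SCHENK, R. (2015). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

KNAPIK, B. T., SZABÓ, B. T., VAN DER VAART, A. W., and VAN ZANTEN, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probability Theory and Related Fields*, 164.

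KYUNG, M., GILL, J., GHOSH, M., and CASELLA, G. (2010). Penalized regression, standard errors, and Bayesian lassos. *Bayesian Analysis*, 5.

MENDELSON, S., MILMAN, E., and PAOURIS, G. (2019). Generalized dual Sudakov minoration via dimension-reduction: a program. *Studia Mathematica*, 244.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9.

TSYBAKOV, A. (2000). On the best rate of adaptive estimation in some inverse problems. *Comptes Rendus de l'Académie des Sciences, Série I*, 330.
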